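\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\ch}{ch}

\begin{document}

\title{Masked diffusion beyond Markov data: exact solutions for parallel decoding with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Masked diffusion models reveal many tokens per step and ignore the correlations among them. For Markov data and an ideal denoiser, Baule recently computed the resulting path error and generative perplexity exactly, and left non-Markov data open. We extend this solution in three ways. (i) We solve the sampler, for any length and schedule, on layered data, in which each token displays an independent random selection from a family of independent, strictly positive Markov chains. This class includes processes with a Zipf vocabulary and power-law mutual information. For Ising layers the solution is a product formula in cross-ratios. (ii) For long sequences and regular schedules with many steps, the perplexity is governed by a metric of its own, provided all but finitely many layers are Ising chains. If all layers are, its length gives the asymptotically smallest excess log-perplexity of any schedule. For a family of Ising-layer models with power-law correlations we find the exponent of the optimal schedule. (iii) We solve the long-sequence limit for a second class of data, which includes chains interrupted by power-law bursts of noise. For every fixed number of steps the output collapses to independent tokens, in relative entropy per token, although the path error per token can be arbitrarily small.
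\end{abstract}

\maketitle

A masked diffusion model (MDM)~\cite{Austin,Sahoo,Shi} writes a text of $L$ tokens by filling in blanks. At each of $N$ steps a network predicts every missing token from those already present, and a batch of blanks is filled from these predictions. An autoregressive model needs $L$ network calls for the same text, so the saving is large when $N\ll L$.

The tokens of a batch are drawn independently, and the damage can be measured in two ways. The \emph{path error} is the relative entropy between the histories of exact and parallel generation. The \emph{generative perplexity} measures how improbable the finished text is under the data distribution. The first is an average over the data. The second is an average over the output of the sampler, whose early mistakes alter its later predictions, and it is much harder to compute.

The path error is well understood. It is bounded by mutual informations~\cite{LiCai} and has exact representations for arbitrary data~\cite{LZ,CCL,Wainwright,SZ}. For many steps it defines a metric whose geodesics are the optimal schedules~\cite{LZ,Wainwright,SZ}, as for thermodynamic length~\cite{SB}. Secchi and Zanella~\cite{SZ} take the long-sequence limit for data with a continuous limiting metric, and also study exchangeable mixtures. Error bounds are known for $n$-gram languages~\cite{Feng} and exponentially mixing sources~\cite{Sheriff}. The work closest to ours is that of Baule~\cite{Baule}, who mapped generation on Markov data to random sequential adsorption (RSA). He obtained the path error in closed form, and the perplexity from an exact master equation that he iterated numerically. His large-$N$ theory concerns the path error only. His solution requires each revealed token to shield its two sides from each other, and he left open the extension to data with power-law correlations, such as language~\cite{LT}.

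Here we give such an extension. Theorem~\ref{thm:exact} provides both errors exactly for \emph{layered data}, which include strictly positive Markov chains and D\k{e}bowski's mixing Santa Fe model of text~\cite{Debowski}. The method is to follow one gap backwards in time. Theorem~\ref{thm:metric} gives a large-$N$ theory of the perplexity, which to our knowledge is new even for Markov data. It explains two numerical findings of Ref.~\cite{Baule}, and it covers models whose power-law correlations make the metrics diverge. Theorem~\ref{thm:collapse} treats \emph{intermittent data}, for which the outcome is very different. Such data can share all two-token statistics with a Markov chain, and yet, as $L\to\infty$, no fixed number of steps gives a better perplexity than a single step.

\section{Path error and output quality}\label{sec:setup}

Let $P$ be the data distribution of $X=(X_1,\dots,X_L)$. A schedule is a sequence $0=p_0<\dots<p_N=1$, with steps $\Delta p_n=p_{n+1}-p_n$ and mesh $\delta=\max_n\Delta p_n$. Each site independently receives a reveal step $\sigma_i$, equal to $n$ with probability $\Delta p_n$, and $S_n=\{i:\sigma_i<n\}$. We use the ideal denoiser throughout, so the parallel sampler has the law $Q(x|\sigma)=\prod_iP(x_i|x_{S_{\sigma_i}})$. The two errors are
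\begin{equation}
B=\Big\langle\ln\frac{P(X)}{Q(X|\sigma)}\Big\rangle_P,\qquad
\Delta\CE=\langle\ln P(X)\rangle_P-\langle\ln P(X)\rangle_Q ,
\end{equation}
where $\sigma$ is also averaged. Thus $\Delta\CE/L$ is the excess log-perplexity. We write $\cB$ and $\cC$ for the limits of $B/L$ and $\Delta\CE/L$ as $L\to\infty$ at fixed schedule.

Let $S$ contain each site independently with probability $p$. With $H$ the entropy, put $\Phi_L(p)=\E[\sum_{i\in S}H(X_i)-H(X_S)]$. Its derivative $\Phi_L'(p)=\sum_i\E\,I(X_i;X_{S\setminus i})$ is non-negative and non-decreasing, and
\begin{equation}
B=\Phi_L(1)-\sum_n\Delta p_n\Phi_L'(p_n)
=\sum_n\int_{p_n}^{p_{n+1}}(p_{n+1}-p)\,\Phi_L''(p)\,dp\le\delta\,\Phi_L'(1).
\label{eq:B}
\end{equation}
This is the known representation of Ref.~\cite[Theorem~1]{SZ}. For a vocabulary of size $V$ it gives $B/L\le\delta\ln V$.

Below, $C$ is a constant that may change from line to line, and $f\asymp g$ means that $f/g$ lies between two positive constants. The law $\Geo(q)$ gives weight $q(1-q)^{m-1}$ to $m\ge1$, and $\Geo(0)$ is concentrated at $\infty$.

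\section{Layered data and shielding}\label{sec:layers}

\subsection{Layered data}

Take finitely or countably many independent stationary Markov chains $(Z^k_i)_i$, called \emph{layers}. Layer $k$ has $2\le V_k<\infty$ states, a strictly positive transition matrix $T_k$ and stationary law $\pi_k$. Let $A_1,A_2,\dots$ be i.i.d.\ finite sets of layers, independent of the chains, with $w_k=\mathbb P(k\in A_i)>0$. The token at site $i$ is
\begin{equation}
X_i=\big(A_i,(Z^k_i)_{k\in A_i}\big).
\end{equation}
It names some topics and reports their current states. We call $i$ a \emph{carrier} of layer $k$ if $k\in A_i$. To keep the perplexity finite we require, as part of the definition,
\begin{equation}
H(A_1)<\infty,\qquad \sum_kw_kM_k<\infty,\qquad M_k=-\ln\min_{v,u}(T_k)_{vu}.
\label{eq:sum}
\end{equation}
Note that $\ln V_k\le M_k$ and $0\le-\ln(T_k^d)_{vu}\le M_k$ for every $d\ge1$.

A \emph{spin layer} is an Ising chain, with states $\pm1$ and $(T^d)_{vu}=\frac12(1+vu\,e^{-d/\xi})$, where $0<\xi<\infty$. A single layer with $w=1$ is the Markov model of Ref.~\cite{Baule}. If each $A_i$ is one spin layer drawn from a Zipf law, we obtain the generalized Santa Fe process, which is mixing~\cite{Debowski}. A hierarchy of topics is obtained by letting $A_i$ be a random path from the root of a tree of layers.

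\subsection{Shielding within a layer}

A revealed token does not shield the layers that it does not carry. One spin layer with $w<1$ is therefore enough to make the data non-Markov at every order. What remains is the factorization
\begin{equation}
P(x_S)=\prod_{i\in S}\mathbb P(A_i)\prod_kP_k\big(z^k_i:\ i\in S,\ k\in A_i\big),
\label{eq:fact}
\end{equation}
where $P_k$ is the law of layer $k$. Hence the denoiser draws $A_i$ from its prior. For each $k\in A_i$ it then independently draws a state, conditioned on the nearest revealed carrier of $k$ on either side. The pairs $(A_i,\sigma_i)$ are thus i.i.d.\ under the parallel sampler too, and given all of them the layers evolve independently. Each layer undergoes an RSA process that stops at coverage $w_k$, and both errors are sums over layers.

Entropies split in the same way, as was used in Ref.~\cite{Debowski}. Let $I_k(m)$ be the mutual information of layer $k$ at lag $m$. Each pair of consecutive revealed carriers at distance $m$ contributes $I_k(m)$ to $\sum_{i\in S}H(X_i)-H(X_S)$, so
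\begin{equation}
\Phi_L(p)=\sum_k\sum_{m=1}^{L-1}(L-m)(w_kp)^2(1-w_kp)^{m-1}I_k(m).
\label{eq:Phi}
\end{equation}
For a set $S$ of two sites, the same count gives the mutual information between tokens, $I(m)=\sum_kw_k^2I_k(m)$.

\section{Solving the RSA process backwards}\label{sec:rsa}

Fix a layer and drop its index. Its contribution to $-\ln P(X)$ is $-\ln\pi$ at the leftmost carrier, plus $-\ln(T^d)_{vu}$ for each pair of consecutive carriers with distance $d$ and states $v,u$. The first term does not affect $\Delta\CE$. Indeed, a new leftmost revealed carrier is drawn either from $\pi$ or from its exact conditional given the previous leftmost one, so by induction it has law $\pi$. We therefore need only the output law of a consecutive pair.

\paragraph*{Ancestors of a gap.}
Condition on $i<j$ being consecutive carriers, with $d=j-i$. We follow the gaps that contained this one, in the spirit of the tagged fragment of fragmentation theory~\cite{Bertoin}. Let $i_n\le i$ and $j_n\ge j$ be the nearest carriers in $S_n$, or $\mp\infty$ if there are none. Put
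\begin{equation}
D_n=j_n-i_n,\qquad l_n=i_{n+1}-i_n,\qquad r_n=j_n-j_{n+1},
\end{equation}
with increment zero for an endpoint that does not move. Then $D_N=d$ and $D_n=l_n+D_{n+1}+r_n$.

Uncover these variables in the order $n=N-1,\dots,0$. All we know about the reveal step of $i_{n+1}$ is that it is at most $n$. It equals $n$ with probability $\eta_n=\Delta p_n/p_{n+1}$. In that case we search further left, among sites not yet inspected, each of which is a carrier in $S_n$ with probability $wp_n$. The right endpoint behaves in the same way. On the infinite line all increments are therefore \emph{independent}, with
\begin{equation}
l_n,\ r_n\ \begin{cases}=0&\text{with probability }1-\eta_n,\\ \sim\Geo(wp_n)&\text{with probability }\eta_n.\end{cases}
\label{eq:anc}
\end{equation}
For finite $L$ the only change is that an endpoint leaving $[1,L]$ is sent to infinity and stays there.

\paragraph*{States at the endpoints.}
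Set $T^0=\mathrm{Id}$, $(T^\infty)_{vu}=\pi_u$ and $t=l+d+r$. If the parent gap has states $(a,c)$, the child receives $(v,u)$ with probability
\begin{equation}
\Gamma^0_{l,d,r}(ac,vu)=\frac{(T^l)_{av}(T^d)_{vu}(T^r)_{uc}}{(T^t)_{ac}},\qquad
\Gamma_{l,d,r}(ac,vu)=\frac{(T^l)_{av}(T^{d+r})_{vc}}{(T^t)_{ac}}\,\frac{(T^{l+d})_{au}(T^r)_{uc}}{(T^t)_{ac}}
\label{eq:Gamma}
\end{equation}
under exact and parallel sampling respectively. These are the bridge laws of Ref.~\cite{Baule}, read as stochastic matrices on pairs of states. They coincide if $l=0$ or $r=0$. An endpoint at infinity carries a dummy state of law $\pi$, which has no effect on real sites. In the data a pair has the law $R^0_d(v,u)=\pi_v(T^d)_{vu}$, and $R^0_t\Gamma^0_{l,d,r}=R^0_d$. Given its ancestors, the output pair has the law
\begin{equation}
R=R^0_\infty\Gamma_0\Gamma_1\cdots\Gamma_{N-1},\qquad \Gamma_n=\Gamma_{l_n,D_{n+1},r_n}.
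\label{eq:R}
\end{equation}

\paragraph*{Spin layers.}
Write $\sh x=\sinh(x/\xi)$ and $\ch x=\cosh(x/\xi)$, and define
\begin{equation}
\chi(l,d,r)=\frac{2\sh l\,\sh r}{\sh d\,\sh(l+d+r)},\qquad \chi_n=\chi(l_n,D_{n+1},r_n).
\end{equation}
Infinite $l$ or $r$ are understood as limits, and $\chi=0$ for $d=\infty$. The number $\chi/2$ is a cross-ratio of the four points $e^{2x/\xi}$, where $x$ runs over the endpoints of parent and child. In Appendix~\ref{app:product} we show that Eq.~\eqref{eq:R} reduces to
\begin{equation}
\sum_{v,u}vu\,R(v,u)=e^{-d/\xi}-\sh d\,\Big[\prod_{n=0}^{N-1}(1+\chi_n)-1\Big].
\label{eq:product}
\end{equation}
The data correspond to an empty product, and each step that moves both endpoints adds one factor. Since $-\ln(T^d)_{vu}=\text{const}-J(d)\,vu$ with $J(d)=\operatorname{artanh}e^{-d/\xi}$, the bracket costs $\varphi(d)=J(d)\sh d$ per unit.

\begin{theorem}\label{thm:exact}
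For layered data, any $L$ and any schedule, $B$ is given by Eqs.~\eqref{eq:B} and~\eqref{eq:Phi}, and
\begin{equation}
\Delta\CE=\sum_k\sum_{1\le i<j\le L}w_k^2(1-w_k)^{d-1}\,\E\,\mathcal D_k,\qquad
\mathcal D_k=\sum_{v,u}(R^0_d-R)(v,u)\ln(T^d)_{vu},
\label{eq:CE}
\end{equation}
where $d=j-i$ and $\E$ is the average over the ancestors~\eqref{eq:anc} in layer $k$. For a spin layer, $\mathcal D_k=\varphi(d)[\prod_n(1+\chi_n)-1]\ge0$. The limits per token exist and equal
\begin{align}
\cB&=2\sum_n\int_{p_n}^{p_{n+1}}(p_{n+1}-p)\,G(p)\,dp,\qquad G=\sum_kG_k,\qquad
G_k(p)=\frac12\frac{d^2}{dp^2}\sum_{m\ge1}(w_kp)^2(1-w_kp)^{m-1}I_k(m),\label{eq:G}\\
\cC&=\sum_k\cC_k,\qquad \cC_k=w_k\,\E\,\mathcal D_k ,\label{eq:C}
\end{align}
where the last average is taken on the infinite line and includes $d\sim\Geo(w_k)$.
\end{theorem}

\begin{proof}
Two sites are consecutive carriers with probability $w_k^2(1-w_k)^{d-1}$, which gives Eq.~\eqref{eq:CE}. For one layer, $\Phi_L''/L\to2G_k$ uniformly, because $I_k$ decays exponentially. Also $|\mathcal D_k|\le M_k$, and for a pair far from the ends of the sequence $i_1,j_1$ lie in $[1,L]$ with probability close to one. This gives the limits $\cB_k$ and $\cC_k$ of each layer. Its errors obey $0\le B_k\le\delta Lw_k\ln V_k$, by Eq.~\eqref{eq:B}, and $|\Delta\CE_k|\le Lw_kM_k$. By Eq.~\eqref{eq:sum} we may sum the limits over $k$.
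\end{proof}

As a check, one spin layer with $w=1$, $\xi=2$, $L=8$ and four uniform steps has $B=0.3068$, the value found by enumeration in Ref.~\cite{Baule}.

\section{Optimal schedules as geodesics of two metrics}\label{sec:geo}

\subsection{The perplexity metric}

Consider again one layer, and suppose that only the step from $p$ to $p'$ is parallel. Let $x,y$ be the distances from the final pair to the endpoints of its ancestor just after this step. They are independent with law $p'\nu$, where
\begin{equation}
\nu(0)=1,\qquad \nu(x)=w(1-p')(1-wp')^{x-1}\quad(x\ge1).
\end{equation}
Both endpoints are new with probability $(p'-p)^2/p'^2$. The step therefore costs $(p'-p)^2K_k(p,p')$ per token, with
\begin{equation}
K_k(p,p')=-w\sum_{x,y\ge0}\nu(x)\nu(y)\,\E\sum_{v,u}\Big[R^0_{l+D+r}\,(\Gamma-\Gamma^0)_{l,D,r}\,\Gamma^0_{x,d,y}\Big](v,u)\,\ln(T^d)_{vu}.
\label{eq:K}
\end{equation}
Here $D=x+d+y$, and $d\sim\Geo(w)$ and $l,r\sim\Geo(wp)$ are independent. In Appendix~\ref{app:expand} we show that $K_k$ is continuous on $0\le p\le p'\le1$, and that the costs of different steps add to leading order:
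\begin{equation}
\cC_k=\sum_n\Delta p_n^2\,K_k(p_n,p_{n+1})+O\big(\delta^2\ln(2/\delta)\big).
\label{eq:expand}
\end{equation}
The implied constant depends only on the layer. We call $K(p)=\sum_kK_k(p,p)$ the \emph{perplexity metric}.

For a spin layer both metrics are explicit and strictly positive (Appendix~\ref{app:product}):
\begin{equation}
K_k(p,p')=w\sum_{x,y\ge0}\nu(x)\nu(y)\,\E\big[\varphi(d)\chi(l,D,r)\big],\qquad
G_k(p)=\sum_{j\ge1}\frac{w^2\theta_j^2}{2j(2j-1)(wp+\theta_j)^3},
\label{eq:spin}
\end{equation}
where $\theta_j=e^{2j/\xi}-1$.

To sum over infinitely many layers we need estimates that are uniform in the correlation length. Let $\zeta=\max(1,w\xi)$ and $\Omega=\sum_{n\ge1}\Delta p_n^2/(p_np_{n+1})$. In Appendix~\ref{app:bounds} we prove that every spin layer and every schedule satisfy
\begin{equation}
\sum_n\Delta p_n^2\,K_k(p_n,p_{n+1})\le\cC_k\le C\,e^{12\Omega}\,\delta\,w\ln(2\zeta),
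\label{eq:unif}
\end{equation}
and that, if $w\xi\ge1$,
\begin{equation}
G_k(p)\asymp\frac{w\zeta}{(1+\zeta p)^2},\qquad K_k(p,p)\asymp\ln(2\zeta)\,G_k(p).
\label{eq:shape}
\end{equation}
All constants in Eqs.~\eqref{eq:unif} and~\eqref{eq:shape} are absolute.

\subsection{Geodesics and minimum errors}

Call a schedule $p_n=p(n/N)$ \emph{regular} if $p$ is strictly increasing and continuously differentiable on $[0,1]$, and $\tau\dot p(\tau)\le Cp(\tau)$. The uniform schedule and the cosine schedule $p=1-\cos(\pi\tau/2)$~\cite{Chang} are regular.

\begin{theorem}\label{thm:metric}
Consider layered data in which all but finitely many layers are spin layers. For every regular schedule,
\begin{equation}
\lim_{N\to\infty}N\cB=\int_0^1\dot p^2\,G(p)\,d\tau,\qquad
\lim_{N\to\infty}N\cC=\int_0^1\dot p^2\,K(p)\,d\tau,
\label{eq:limit}
\end{equation}
and both limits are finite. If all layers are spin layers, then
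\begin{equation}
\lim_{N\to\infty}N\inf\cB=\Lambda_G^2,\qquad \lim_{N\to\infty}N\inf\cC=\Lambda_K^2,\qquad
\Lambda_G=\int_0^1\!\sqrt{G}\,dp,\quad \Lambda_K=\int_0^1\!\sqrt{K}\,dp,
\label{eq:opt}
\end{equation}
where the infima run over all schedules with $N$ steps.
\end{theorem}

\begin{proof}
For one layer, Eq.~\eqref{eq:limit} is the convergence of Riemann sums in Eqs.~\eqref{eq:G} and~\eqref{eq:expand}. A regular schedule has $\delta=O(1/N)$ and $p_{n+1}/p_n\le(1+1/n)^C$, so $\Omega$ is bounded. A spin layer has $\ln(2\zeta)\le M_k$. Thus $N\cB_k$ and, for spin layers, $N\cC_k$ lie between $0$ and $Cw_kM_k$. Dominated convergence over $k$ gives Eq.~\eqref{eq:limit}. The uniform schedule shows in particular that $G$ and $K$ are integrable.

Now let all layers be spin layers, and let $K^{(m)}$ be the sum over the first $m$ of them. The lower bound in Eq.~\eqref{eq:unif} and the Cauchy--Schwarz inequality give
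\begin{equation}
N\cC\ge N\sum_n\Delta p_n^2K^{(m)}(p_n,p_{n+1})\ge\Big(\sum_n\Delta p_n\sqrt{K^{(m)}(p_n,p_{n+1})}\Big)^2 .
\end{equation}
The function $K^{(m)}$ is continuous and bounded away from zero. Any sequence of schedules with bounded $N\cC$ therefore has $\delta\to0$, and the right side tends to $(\int\sqrt{K^{(m)}(p,p)}\,dp)^2$. Letting $m\to\infty$ gives the lower bound $\Lambda_K^2$.

For the upper bound take the regular schedule $\dot p\propto(K^{(m)}(p,p)+\epsilon)^{-1/2}$. Its coefficient in Eq.~\eqref{eq:limit} is $\int(K^{(m)}+\epsilon)^{1/2}dp\,\int K(K^{(m)}+\epsilon)^{-1/2}dp$. This tends to $\Lambda_K^2$ as $m\to\infty$ and then $\epsilon\to0$. The same proof applies to $\cB$, with the kernel $2\int_0^1(1-s)\,G_k(p+s(p'-p))\,ds$ in place of $K_k(p,p')$.
\end{proof}

Whenever the geodesic $\dot p=\Lambda_K/\sqrt{K(p)}$ is regular, it attains the optimal coefficient, and likewise for $G$. This is the case in both examples below.

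\section{Examples}\label{sec:examples}

\subsection{The Ising chain}

Take one spin layer with $w=1$ and $\xi\ge1$. Equation~\eqref{eq:shape} gives
\begin{equation}
\int_0^1K\,dp\asymp\ln(2\xi),\qquad \Lambda_G^2\asymp\frac{\ln^2(2\xi)}{\xi},\qquad \Lambda_K^2\asymp\frac{\ln^3(2\xi)}{\xi}.
\end{equation}
The best schedule thus beats the uniform one by a factor of order $\xi/\ln^2(2\xi)$ in excess log-perplexity. Baule observed numerically that the geodesic of $G$ also lowers the perplexity. The reason is that $K\asymp\ln(2\xi)\,G$ at every $p$. The perplexity coefficient of that geodesic is of order $\ln(2\xi)\Lambda_G^2$, so it is optimal up to a factor independent of $\xi$.

He also measured the excess density $\delta\rho$ of domain walls under the uniform schedule, and found $N\delta\rho\approx0.39$ for large $\xi$. Here $\cC=2J(1)\,\delta\rho$ and $\nu(x)=(1-p)^x$, and $D$ pairs $(x,y)$ have $x+y+1=D$. Hence $K(p)=\varphi(1)\sum_{l,D,r\ge1}p^2(1-p)^{t-3}D\chi(l,D,r)$ with $t=l+D+r$. Integration over $p$ gives
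\begin{equation}
\lim_{N\to\infty}N\delta\rho=\sinh\frac1\xi\sum_{l,D,r\ge1}\frac{D\,\chi(l,D,r)}{t(t-1)(t-2)}
\ \xrightarrow{\ \xi\to\infty\ }\ \int_{\mathbb R_+^3}\frac{2y\sinh x\sinh z\ dx\,dy\,dz}{s^3\sinh y\,\sinh s},
\end{equation}
where $s=x+y+z$. The Riemann sums converge because the integrand is bounded by the decreasing integrable function $\min(s^{-2},e^{-y}s^{-3})$. Quadrature gives about $0.39$ for the integral, in agreement with the measurement.

\subsection{Zipf vocabulary with power-law correlations}

Fix $\alpha>1$ and $0<\beta<1$, and put $b=(2\alpha-1)/\beta$. Let each token carry one spin layer, with
\begin{equation}
w_k\asymp k^{-\alpha},\qquad \xi_k\asymp k^{b},\qquad w_k\xi_k\ge1 .
\end{equation}
Condition~\eqref{eq:sum} holds. Since $I_k(m)\asymp e^{-2m/\xi_k}$, the token mutual information is $I(m)\asymp\sum_{k\ge m^{1/b}}k^{-2\alpha}\asymp m^{-\beta}$. It is not summable, so there is no finite correlation length. Theorems~\ref{thm:exact} and~\ref{thm:metric} apply nevertheless.

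We have $\zeta_k\asymp k^{b-\alpha}$. Splitting the sum over Eq.~\eqref{eq:shape} at $k_*=p^{-1/(b-\alpha)}$ gives
\[
G(p)\asymp\sum_{k\le k_*}k^{b-2\alpha}+p^{-2}\sum_{k>k_*}k^{-b}\asymp k_*^{\,b-2\alpha+1}.
\]
In $K$ each term has an extra factor of order $\ln(2k)$. Therefore, on $0<p\le1$,
\begin{equation}
G(p)\asymp p^{-\gamma},\qquad K(p)\asymp p^{-\gamma}\ln\frac2p,\qquad
\gamma=\frac{(2\alpha-1)(1-\beta)}{2\alpha-1-\alpha\beta}\in(0,1).
\end{equation}
The series converge uniformly away from $p=0$, so both metrics are continuous there. Inverting $\tau\propto\int_0^p\sqrt G$ and $\tau\propto\int_0^p\sqrt K$ gives the geodesics
\begin{equation}
p_G(\tau)\asymp\tau^{2/(2-\gamma)},\qquad p_K(\tau)\asymp\Big(\frac{\tau^2}{\ln(2/\tau)}\Big)^{1/(2-\gamma)} .
\end{equation}
Both have continuous $\dot p$ and $\tau\dot p\asymp p$, so they are regular and asymptotically optimal.

For Markov data $G$ is determined by $I(m)$. Here $\gamma$ depends on the Zipf exponent as well as on the decay of $I(m)$. The exponent $2/(2-\gamma)$ tends to $2-\beta$ as $\alpha\to\infty$. As $\alpha\to1$, the classical Zipf value, it tends to $2$ for every $\beta\in(0,1)$. This is the quadratic start of the cosine schedule.

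\section{Intermittent data and collapse}\label{sec:collapse}

Long memory can also come from rare, long stretches in which the text loses its structure. Let $P$ now be any stationary law on a finite vocabulary, with one-token law $\pi$, one-token entropy $H_1$ and entropy rate $h$. Let $\Pi=\pi^{\otimes L}$. We call $P$ \emph{intermittent} if:
\begin{enumerate}
\item[(a)] every finite sequence has positive probability, and changing one token changes $\ln P$ by at most a fixed constant;
\item[(b)] there are numbers $\kappa_M=o(M)$ such that $P(x^{(1)}\cdots x^{(m)})\le\prod_je^{\kappa_M}P(x^{(j)})$ for every concatenation of blocks of length $M$;
\item[(c)] $\KL(\Pi\|P)=o(L)$ on sequences of length $L$.
\end{enumerate}
Conditions (a) and (b) are regularity assumptions that strictly positive Markov chains also satisfy; (b) is a form of asymptotic decoupling~\cite{Pfister}. The essential condition is (c). It holds whenever a stretch of $L$ independent tokens occurs with a probability that is not exponentially small.

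\begin{theorem}\label{thm:collapse}
For intermittent data and every fixed schedule, with any number of steps, the output law $Q_{\rm out}$ satisfies
\begin{equation}
\lim_{L\to\infty}\frac1L\KL(Q_{\rm out}\|\Pi)=0,\qquad \cC=H_1-h .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:collapse}. The mechanism resembles delocalization in pinning models~\cite{Giacomin}. The first step produces independent tokens. Explaining them as ordinary text has a cost proportional to $L$, whereas explaining them as one long stretch of noise costs $o(L)$. The ideal denoiser adopts the second explanation, and every later step confirms it.

\begin{corollary}
Let $T\ne T^\infty$ be a strictly positive transition matrix on $V$ symbols, and let $m\ge1$. There is a stationary mixing process with the same $m$-gram laws as the Markov chain $T$, and the same two-token laws at all distances, such that every schedule has
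\begin{equation}
B/L\le\delta\ln V\quad\text{for all }L,\qquad\text{but}\qquad \cC\ge I(1)>0 .
\end{equation}
\end{corollary}

The chain itself has $\cC=O(\delta)$ by Eq.~\eqref{eq:expand}. Thus the path error, the pair statistics and finitely many $n$-gram statistics together cannot guarantee a good perplexity for long sequences.

\begin{proof}
Choose $\epsilon>0$ so small that $T'=T^\infty+(T-T^\infty)/(1-\epsilon)$ is strictly positive. Mark bonds as active by a stationary renewal process. Let its spacing law $g$ have $g(t)=(1-\epsilon)\epsilon^{t-1}$ for $t\le m$, mean $1/(1-\epsilon)$, and $g(t)\asymp t^{-s-1}$ for large $t$, with some $s>1$. Such a law exists: the required mean given $t>m$ exceeds $m+1$, so it can be matched by mixing a small power-law component with a two-point law. Draw the first token from $\pi$, and use $T'$ on active bonds and $T^\infty$ on the others. Both matrices preserve $\pi$. The token and the time since the last renewal form an irreducible, aperiodic, positive recurrent chain, so the process is mixing.

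Any $m$ consecutive bonds are active independently with probability $1-\epsilon$, and $(1-\epsilon)T'+\epsilon T^\infty=T$. This gives the $m$-gram laws. A run of $d$ bonds is entirely active with probability $(1-\epsilon)^d$, and otherwise its matrix product is $T^\infty$. The averaged product is thus $T^\infty+(T-T^\infty)^d=T^d$.

Condition (a) holds because all transition probabilities are bounded below. The probability of no active bond is at least $L^{1-s}/C$, so $P\ge L^{1-s}\Pi/C$, which gives (c). For (b), replace the matrix on each bond between blocks by $T^\infty$, at the cost of a factor $1/\min_v\pi_v$. Under the stationary law, each position of the first renewal inside a block, and also its absence, has probability at least $M^{-s}/C$. After that renewal the past is irrelevant. Conditioning on earlier blocks therefore raises the probability of a bond pattern by at most $CM^s$, and $\kappa_M=O(\ln 2M)$. Finally $H_1-h\ge I(1)$, and the claims follow from Theorem~\ref{thm:collapse} and Eq.~\eqref{eq:B}.
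\end{proof}

\section{Conclusion}

The RSA description of parallel decoding does not require the text to be Markov. Shielding within each layer suffices, and the ancestors of a gap then have independent increments. For spin layers this yields a product formula for the output and a metric for the perplexity. In the Zipf model, power-law correlations change the shape of the optimal schedule, but both errors still decay as $1/N$. For intermittent data the path error vanishes with the mesh while the perplexity does not improve at all.

All results assume an ideal denoiser. In layered data a power law at all distances needs infinitely many layers, and hence an infinite vocabulary. The optimality statement~\eqref{eq:opt} is proved only for spin layers. Theorem~\ref{thm:collapse} takes $L\to\infty$ at fixed $N$, and we have not determined how fast $N$ must grow with $L$ to avoid the collapse.

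\appendix

\section{Derivation of Eqs.~(\ref{eq:product}) and (\ref{eq:spin})}\label{app:product}

\paragraph*{Step 1: one parallel step.}
In a spin gap of span $t$ with states $a,c$, the mean spin at distance $x$ from the left end is
\begin{equation}
\bar s(x)=\frac{a\,e^{-x/\xi}+c\,e^{-(t-x)/\xi}}{1+ac\,e^{-t/\xi}}=\frac{a\sh(t-x)+c\sh x}{\sh t},
\label{eq:mean}
\end{equation}
as one checks for $a=c$ and $a=-c$. The parallel sampler gives $\langle vu\rangle=\langle\bar s(l)\bar s(l+d)\rangle$. This is an affine function of $\langle ac\rangle$, with slope
\begin{equation}
\frac{\sh(d+r)\sh(l+d)+\sh l\,\sh r}{\sh^2t}=\frac{\sh d}{\sh t}\,\big(1+\chi(l,d,r)\big).
\end{equation}
Here we used $\sh(d+r)\sh(l+d)-\sh l\sh r=\sh d\sh t$.

The vectors $(\ch x,\sh x)$ obey the same interpolation formula as the right side of Eq.~\eqref{eq:mean}, and their Minkowski products are $\ch(x-x')$. In particular they have unit norm, as the spins do. The affine function therefore maps $\ch t$ to $\ch d$, and
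\begin{equation}
\langle ac\rangle=\ch t-W\sh t\quad\Longrightarrow\quad\langle vu\rangle=\ch d-W(1+\chi)\sh d .
\label{eq:W}
\end{equation}

\paragraph*{Step 2: the first finite ancestor.}
If $l=\infty$ and $d<\infty$, then $\langle vu\rangle=e^{-(d+2r)/\xi}=\ch d-(1+\chi(\infty,d,r))\sh d$. This includes $r=\infty$, and the mirror case is the same. Iterating Eq.~\eqref{eq:W} from this ancestor gives Eq.~\eqref{eq:product}.

\paragraph*{Step 3: the metrics.}
Under $\Gamma^0_{l,d,r}$ the conditional mean of $vu$ is $(e^{-d/\xi}+ac\,e^{-(t-d)/\xi})/(1+ac\,e^{-t/\xi})$, whose slope in $ac$ is $\sh d/\sh t$. In Eq.~\eqref{eq:K}, the parallel step lowers the correlation by $\chi(l,D,r)\sh D$, and $\Gamma^0_{x,d,y}$ turns this into $\chi(l,D,r)\sh d$. Multiplying by $J(d)$ gives $K_k$. For $G_k$, insert $I_k(m)=\sum_{j\ge1}e^{-2jm/\xi}/[2j(2j-1)]$ in Eq.~\eqref{eq:G}. With $q=wp$, the sum over $m$ of the $j$th exponential is $q^2/(q+\theta_j)$. Its second derivative in $q$ is $2\theta_j^2/(q+\theta_j)^3$.

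\section{Derivation of Eq.~(\ref{eq:expand})}\label{app:expand}

In this appendix constants depend on the layer.

\paragraph*{Step 1: only short gaps matter.}
By the Perron--Frobenius theorem there is $\rho<1$ with $|\ln[(T^m)_{vu}/\pi_u]|\le C\rho^m$ for all $m\ge1$. For $l,r\ge1$, Eq.~\eqref{eq:Gamma} gives
\[
\frac{\Gamma^0_{l,D,r}}{\Gamma_{l,D,r}}(ac,vu)=\frac{(T^D)_{vu}(T^{l+D+r})_{ac}}{(T^{l+D})_{au}(T^{D+r})_{vc}}=1+O(\rho^D).
\]
The largest absolute row sum of $\Gamma-\Gamma^0$ is thus at most $C\rho^D$. Since $\nu\le1$, the sum in Eq.~\eqref{eq:K} converges uniformly. Its terms are continuous in $(p,p')$, also at $p=0$, because the kernels have limits as $l,r\to\infty$. Hence $K_k$ is continuous.

\paragraph*{Step 2: telescoping.}
Let $R_n=R^0_\infty\Gamma_0\cdots\Gamma_{n-1}$. Let $\Gamma_n^0$ be the exact kernel of step $n$, and $\varepsilon_n$ the largest absolute row sum of $\Gamma_n-\Gamma_n^0$. Exact kernels compose, $\Gamma^0_{n+1}\cdots\Gamma^0_{N-1}=\Gamma^0_{x_n,d,y_n}$, with $x_n=i-i_{n+1}$ and $y_n=j_{n+1}-j$. Thus
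\begin{equation}
R-R^0_d=\sum_nR_n(\Gamma_n-\Gamma_n^0)\,\Gamma^0_{x_n,d,y_n}.
\end{equation}
If $R_n$ is replaced by $R^0_{D_n}$, the $n$th term contributes exactly $\Delta p_n^2K_k(p_n,p_{n+1})$ to $\cC_k$. The same telescoping gives $\|R_n-R^0_{D_n}\|_1\le\sum_{m<n}\varepsilon_m$. The total error of the replacement is therefore at most $C\sum_{m<n}\E[\varepsilon_m\varepsilon_n]$.

\paragraph*{Step 3: two errors in one ancestry.}
Condition on $d$ and on all increments of index at least $n$, which determine $\varepsilon_n$. Let $m<n$. The distances $i_n-i_{m+1}$ and $j_{m+1}-j_n$ are independent. Each is zero with probability $p_{m+1}/p_n$ and is otherwise $\Geo(wp_{m+1})$, so it takes any given value with probability at most $p_{m+1}/p_n$. Their sum is at most $D_{m+1}$, and $\varepsilon_m=0$ unless $l_m,r_m>0$. The conditional mean of $\varepsilon_m$ is thus at most
\[
C\eta_m^2\,(p_{m+1}/p_n)^2=C\,\Delta p_m^2/p_n^2 .
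\]
The case $n=N$ gives $\E\varepsilon_m\le C\Delta p_m^2$ for every $m$. Since $\sum_{m<n}\Delta p_m^2\le p_n\min(p_n,\delta)$, the total error is at most
\[
C\sum_{n\ge1}\Delta p_n^2\min(1,\delta/p_n)\le3C\delta^2\sum_n\frac{\Delta p_n}{\delta+p_{n+1}}\le3C\delta^2\ln(1+1/\delta).
\]

\section{Derivation of the uniform bounds, Eqs.~(\ref{eq:unif}) and (\ref{eq:shape})}\label{app:bounds}

In this appendix constants are absolute. The function $\chi(l,d,r)$ increases in $l$ and $r$ and decreases in $d$. It satisfies
\begin{equation}
\chi\le\frac{2lr}{d\,(l+d+r)},\qquad \chi\le\frac{2e^{-d/\xi}}{\sh d}\min(1,l/\xi).
\label{eq:chi}
\end{equation}
The first bound holds because $\ln(\sinh x/x)$ is convex and increasing on $x\ge0$ and vanishes at $0$, and so is superadditive. The second follows from $\sh(l+d+r)\ge e^{d/\xi}\sh(l+r)$ and $\sh l\sh r/\sh(l+r)\le\tanh(l/\xi)$.

\paragraph*{Step 1: upper bound on $K_k$.}
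Since $\sh d/\sh D\le d/D$, Eq.~\eqref{eq:chi} gives $\varphi(d)\chi(l,D,r)\le2J(d)(d/D)e^{-D/\xi}\min(1,l/\xi)$. The mean of the last factor is at most $2/(1+\zeta p)$.

The total $\nu$-weight of $x+y=m\ge1$ is at most $(2w+mw^2)e^{-wp'm}$, and $d/D\le\min(1,d/m)$. Hence
\[
\sum_{x,y}\nu(x)\nu(y)\frac dD\,e^{-D/\xi}\le1+\frac{w(2+wd)}{wp'+1/\xi}\le\frac{(4+wd)\,\zeta}{1+\zeta p'} .
\]
Next, $2J(d)\le\ln(1+2\xi/d)\le\ln(2\zeta)+\ln(1+1/(wd))$. For $d\sim\Geo(w)$ we have $\E[wd]=1$ and $\E\ln(1+1/(wd))\le\ln2+\int_0^1\ln(1+1/s)\,ds$. Also $wd\ln(1+1/(wd))\le1$. So $\E[J(d)(4+wd)]\le C\ln(2\zeta)$, and
\begin{equation}
K_k(p,p')\le\frac{C\,w\zeta\ln(2\zeta)}{(1+\zeta p)(1+\zeta p')}.
\label{eq:Kup}
\end{equation}

\paragraph*{Step 2: amplification of earlier errors.}
Let $W_n(D)$ be the mean of $\prod_{m<n}(1+\chi_m)$ given $D_n=D$. We show by induction that, for $n\ge1$,
\begin{equation}
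W_n(D)\le e_n+\frac{f_n}{wp_nD},\qquad e_n,f_n\ge0,\qquad e_n+12f_n\le12\exp(12\Omega)\,(1+\zeta p_1).
\label{eq:lyap}
\end{equation}
We start from $W_1(D)=\coth(D/\xi)\le1+\xi/D$, that is, $e_1=1$ and $f_1=wp_1\xi$.

For the step from $n$ to $n+1$, put $q=wp_n$, $\eta=\eta_n$ and $t=l+D+r$, with $l,r$ distributed as in Eq.~\eqref{eq:anc}. By Eq.~\eqref{eq:chi},
\[
W_{n+1}(D)\le\E\Big[\Big(1+\frac{2lr}{Dt}\Big)\Big(e_n+\frac{f_n}{qt}\Big)\Big].
\]
From $lr\le(l+r)^2/4$ we get $\E[lr/t]\le\eta^2/(2q)$ and $\E[lr/t^2]\le\eta^2/4$. A variable $Y\sim\Geo(q)$ is below $3D$ with probability at most $3qD$, so $\E[1/(D+Y)]\le1/(4D)+3q$. Hence
\[
\E[1/t]\le\frac{(1-\eta)^2}{D}+2\eta\Big(\frac1{4D}+3q\Big).
\]
Collecting terms and using $wp_{n+1}=q/(1-\eta)$, we may take
\begin{equation}
e_{n+1}=e_n+6\eta f_n,\qquad f_{n+1}=\Big(1-\frac\eta2\Big)f_n+\frac{\eta^2}{1-\eta}\,(e_n+f_n).
\end{equation}
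The terms linear in $\eta$ cancel in $e_{n+1}+12f_{n+1}$. This combination therefore grows by at most the factor $1+12\eta^2/(1-\eta)=1+12\Delta p_n^2/(p_np_{n+1})$, which proves Eq.~\eqref{eq:lyap}.

\paragraph*{Step 3: summing over steps.}
We have $\prod_n(1+\chi_n)-1=\sum_n\chi_n\prod_{m<n}(1+\chi_m)$. With $W_0=1$, this gives
\[
\cC_k=w\sum_n\E\big[\varphi(d)\,\chi_nW_n(D_n)\big].
\]
Since $w\,\E[\varphi(d)\chi_n]=\Delta p_n^2K_k(p_n,p_{n+1})$ and $W_n\ge1$, the lower bound in Eq.~\eqref{eq:unif} follows.

For $n\ge1$, condition on $d$, on $D_{n+1}$ and on $l_n,r_n>0$. Then $l_n,r_n$ are independent $\Geo(wp_n)$ variables. The factor $\chi_n$ increases in both, while the bound $e_n+f_n/[wp_n(l_n+r_n)]$ on $W_n(D_n)$ decreases in both. By Harris's inequality~\cite{Harris}, an increasing and a decreasing function of independent variables have non-positive covariance. Moreover $\E[1/(l_n+r_n)]\le wp_n$. Hence
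\[
\cC_k\le p_1^2K_k(0,p_1)+12\exp(12\Omega)\,(1+\zeta p_1)\sum_{n\ge1}\Delta p_n^2K_k(p_n,p_{n+1}).
\]
Now insert Eq.~\eqref{eq:Kup}. The first term is at most $C\delta w\ln(2\zeta)$. The second contains the telescoping sum
\[
\sum_{n\ge1}\frac{\zeta\,\Delta p_n}{(1+\zeta p_n)(1+\zeta p_{n+1})}\le\frac1{1+\zeta p_1}.
\]
This proves the upper bound in Eq.~\eqref{eq:unif}.

\paragraph*{Step 4: lower bound on $K_k$.}
Let $\zeta=w\xi\ge1$ and $p'=p>0$, and put $\ell=\min(\xi,1/(wp))\ge1/w$. Restrict Eq.~\eqref{eq:spin} to
\[
\frac1{2w}\le d\le\frac2w,\qquad l,r\ge\frac\ell2,\qquad x,y\le\ell .
\]
The event for $d$ has probability at least $1/16$, and on it $\varphi(d)\ge\ln(2\zeta)/(C\zeta)$. The event for $l,r$ has probability at least $1/4$. For the offsets, $\sum_{x\le\ell}\nu(x)\ge[1-(1-wp)^{\lfloor\ell\rfloor}]/p\ge w\ell/4$. Finally $\chi\ge\chi(\ell/2,4\ell,\ell/2)\ge1/C$, because $\ell\le\xi$. As $w\ell\ge\zeta/(1+\zeta p)$, the product of these bounds matches Eq.~\eqref{eq:Kup}. The case $p=0$ follows by continuity.

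\paragraph*{Step 5: the size of $G_k$.}
Here $\xi\ge\zeta\ge1$. For $j\le\xi$ we have $\theta_j\asymp j/\xi$, so these terms of Eq.~\eqref{eq:spin} sum to a quantity of order $w^2\xi\sum_{j\le\xi}(\zeta p+j)^{-3}\asymp w\zeta/(1+\zeta p)^2$. The other terms contribute at most $Cw^2/\xi$, which is of no larger order. This completes the proof of Eq.~\eqref{eq:shape}.

\section{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

We use Marton's inequality~\cite{Marton} in the following form. If $\lambda$ is a product measure on $L$ coordinates and $F$ changes by at most $C$ when one coordinate changes, then every probability measure $\mu$ satisfies
\begin{equation}
|\E_\mu F-\E_\lambda F|\le C\sqrt{L\,\KL(\mu\|\lambda)/2}.
\label{eq:marton}
\end{equation}

Let $Y=(S,X_S)$ be the partly masked sequence before step $n$, and $Q_n$ its law under the sampler. Let $P_n$ and $\Pi_n$ be the laws obtained from $P$ and $\Pi$ by revealing each site independently with probability $p_n$, and let $\omega$ be the law of this random set. The measure $\Pi_n$ is a product measure. We show by induction that $E_n=\KL(Q_n\|\Pi_n)=o(L)$. The first step draws from $\pi$, so $E_1=0$. Suppose the claim holds for some $n\ge1$.

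\paragraph*{Step 1: the state of the sampler is plausible under the data.}
By (a), all conditionals $P(x_i|x_S)$ are bounded below. So $\ln(\Pi_n/P_n)$ changes by a bounded amount when one coordinate of $Y$ is masked, revealed or altered. Equation~\eqref{eq:marton} gives
\[
\KL(Q_n\|P_n)=E_n+\E_{Q_n}\ln\frac{\Pi_n}{P_n}\le E_n+\KL(\Pi_n\|P_n)+C\sqrt{LE_n}.
\]
This is $o(L)$, by (c) and data processing. Complete $Y\sim Q_n$ to a full sequence $X$ with the exact conditional $P(\cdot|Y)$, and let $\mu$ be the joint law of $(S,X)$. Then
\begin{equation}
\KL(\mu\|\omega\otimes P)=\KL(Q_n\|P_n)=o(L).
\label{eq:mu}
\end{equation}

\paragraph*{Step 2: the completion looks like noise.}
Fix $M$ and cut $X$ into blocks $X^{(j)}$ of length $M$, leaving out an incomplete last block. Let $f$ be the logarithm of the ratio of $P$ to $\pi^{\otimes M}$ on one block, and put
\[
F_1=\sum_jf(X^{(j)}),\qquad F_2=p_n^{-M}\sum_jf(X^{(j)})\,\mathbf 1[\text{block }j\subset S].
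\]
For fixed $X$, the function $F_2$ has bounded differences in $S$, and its mean under $\omega$ is $F_1$. By the chain rule and Eq.~\eqref{eq:mu}, the mean of $\KL(\mu(\cdot|X)\|\omega)$ is $o(L)$. Equation~\eqref{eq:marton} and Jensen's inequality then give $\E_\mu F_1=\E_\mu F_2+o(L)$.

On the other hand, $F_2$ is a function of $Y$ with bounded differences. Its mean under $\Pi_n$ is $-\lfloor L/M\rfloor\KL(\pi^{\otimes M}\|P)\le0$. Equation~\eqref{eq:marton} and the induction hypothesis give $\E_\mu F_2\le o(L)$.

By (b), $\ln[P(X)/\Pi(X)]\le F_1+L\kappa_M/M+CM$. Letting $L\to\infty$ and then $M\to\infty$ shows that $\E_\mu\ln(P/\Pi)\le o(L)$. Adding Eq.~\eqref{eq:mu}, we obtain $\KL(\mu\|\omega\otimes\Pi)=o(L)$.

\paragraph*{Step 3: the next step is noise as well.}
Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Together with the chain rule this gives
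\[
\KL(\mu\|\omega\otimes\Pi)\ge E_n+\Sigma_n,\qquad
\Sigma_n=\E_{Q_n}\sum_{i\notin S}\KL\big(P(X_i=\cdot\,|Y)\,\|\,\pi\big).
\]
In step $n$ each masked site is selected independently with probability $\Delta p_n/(1-p_n)\le1$ and is drawn from $P(X_i=\cdot\,|Y)$. The same selection with draws from $\pi$ takes $\Pi_n$ to $\Pi_{n+1}$. The chain rule and data processing give $E_{n+1}\le E_n+\Sigma_n=o(L)$. This completes the induction, and $E_N=\KL(Q_{\rm out}\|\Pi)$.

\paragraph*{Step 4: the perplexity.}
By (a), Eq.~\eqref{eq:marton} applies to $F=\ln P$. With (c) it gives
\[
-\langle\ln P\rangle_Q=-\E_\Pi\ln P+o(L)=LH_1+\KL(\Pi\|P)+o(L)=LH_1+o(L).
\]
Since $-\langle\ln P\rangle_P=Lh+o(L)$, we conclude that $\cC=H_1-h$.

\end{document}
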